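\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,geometry,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nv}[1]{\lVert#1\rVert_{\vdash}}
\newcommand{\Lp}[2]{\lVert#1\rVert_{L^{#2}}}
\newcommand{\band}[1]{\mathcal{B}_h(#1)}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bF}{\bm F}
\newcommand{\bI}{\bm I}
\newcommand{\bM}{\bm M}
\newcommand{\bR}{\bm R}
\newcommand{\bV}{\bm V}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\br}{\bm r}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\beps}{\bm\epsilon}
\newcommand{\biota}{\bm\iota}
\newcommand{\bsigma}{\bm\sigma}
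\newcommand{\bSigma}{\bm\varSigma}
\newcommand{\bDelta}{\bm\varDelta}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Error Bound for Sparse Generalized Yule--Walker Estimation of Large Spatio-temporal Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-sample error bound of Reuvers and Wijler for the SPLASH estimator of a high-dimensional spatio-temporal autoregression. We give a short proof that never passes to the reduced form. A single series expansion of the structural equation controls the banding bias and reduces the sampling error to averages of products of two innovations. One moment inequality for these averages then covers both polynomial and exponential tails, with no truncation of random variables. We obtain the same error bound, with at least the same probability, under a weaker eigenvalue condition and for a wider range of bandwidths. The weakening matters, because the original eigenvalue condition cannot be satisfied. Two examples clarify the moment condition and the bandwidth formula in the original statement.

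\medskip\noindent\textit{JEL-Codes}: C13, C33, C55
\end{abstract}

\section{Introduction}

In a spatio-temporal autoregression, each unit responds to current and past values of the other units. When these interactions are unknown, the regressors are endogenous and the parameters are numerous. \citet{Dou} and \citet{Gao} address the endogeneity through generalized Yule--Walker equations. \citet{RW}, henceforth RW, band the sample autocovariances in these equations and add a sparse group penalty. They call the result the spatial lasso-type shrinkage (SPLASH) estimator. Their main result, Theorem 2, bounds its prediction and estimation error in finite samples.\footnote{All numbering and comments refer to the arXiv version dated January 2022. We have not compared the 2024 journal version.} Most of the work lies in their Theorem 1, on banded autocovariances, and in the supplementary lemmas behind it.

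In this paper, we replace that whole chain by two short lemmas and the usual lasso argument. There are three simplifications. First, the stability assumption says that the spatial and temporal lags together form a contraction. Expanding in this contraction bounds the banding bias by the tail of one scalar series. This replaces two nested approximations of the reduced form and the perturbation bounds for their matrix powers. It also lowers the bandwidth required for accuracy $\eta$ from order $l_0+k_0\log^2(1/\eta)$ to order $l_0+k_0\log(1/\eta)$, where $k_0$ and $l_0$ are the bandwidths of the coefficients and of the innovation covariance. Second, we bound moments before turning to probabilities, so Minkowski's inequality removes the autoregressive dynamics at once. RW instead introduce three cut-offs and four remainder terms, and balance them separately for each type of tail. Third, the Yule--Walker residual is the autocovariance error applied to an explicit null vector. The lasso step therefore runs on one event and needs neither dual norms nor compatibility lemmas. We import only scalar inequalities: a martingale moment bound, in place of RW's Azuma--Hoeffding inequality, and the mixing inequality that RW also use.

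Our tools come from three strands of literature. The first concerns banded matrices. Deducing off-diagonal decay from the bandwidths of matrix powers is classical \citep{Demko}. \citet{Guo} use this idea to obtain logarithmic bandwidths for banded vector autoregressions without a spatial lag, and our Lemma \ref{lem:bias} applies their argument to the structural form. The second concerns dependent sums. The martingale decomposition in Lemma \ref{lem:moment} goes back to \citet{Gordin} and \citet{McLeish}; see \citet{Hansen} for $L^p$ versions and \citet[Section S.7]{Wang} for a recent use under strong mixing. RW's truncation argument follows \citet{Masini}. Closest to our treatment are \citet{Mendes}, who also pass from sample autocovariances to products of innovations and note that the lagged products are martingale differences. They work with sub-Weibull tails, a Beveridge--Nelson decomposition and truncation. The third strand is the analysis of decomposable penalties under restricted eigenvalues \citep{Bickel,Negahban}, which we follow, as RW do, in the last step.

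Section \ref{sec:model} presents the model and the autocovariance bound. Section \ref{sec:est} states the error bound and recovers RW's formulation, and Section \ref{sec:concl} summarizes. The complete proof occupies Appendices \ref{app:lemmas} and \ref{app:proofs}. The examples in Appendix \ref{app:examples} are not needed for it.

\subsection*{Notation}
We write $\norm{\cdot}_p$ for the $\ell_p$-norm of a vector and for the induced matrix norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\be_i$ for the $i$th unit vector. The norm $\nv{\bM}=\max\{\norm{\bM}_1,\norm{\bM}_\infty\}$ is the largest absolute row or column sum of $\bM$. It is submultiplicative, invariant under transposition, and at least $\norm{\bM}_2$. It does not increase when columns are deleted or entries are set to zero. The matrix $\band{\bM}$ keeps the entries with $|i-j|\le h$ and sets the others to zero. For a random variable, $\Lp{Z}{p}=(\E|Z|^p)^{1/p}$. Constants $C$ may vary between lines. They depend only on the stability, mixing and moment constants below and on $C_V$, and never on $N$, $T$, $k_0$, $l_0$, $h$, $\lambda$ or $\phi_0$.

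\section{The Spatio-temporal Vector Autoregression}\label{sec:model}

Let $\{\by_t\}$ be the covariance stationary solution in $\mathbb{R}^N$ of
\begin{equation}\label{eq:model}
 \by_t=\bA\by_t+\bB\by_{t-1}+\beps_t,\qquad t\in\mathbb{Z},
\end{equation}
where $\bA=(a_{ij})$ has a zero diagonal and $\bB=(b_{ij})$. We observe $\by_1,\ldots,\by_T$ with $T\ge2$. Put $\calF_t=\sigma(\beps_s:s\le t)$, $\bSigma_\epsilon=\E(\beps_t\beps_t')$ and $\mu_q=\sup_{i,t}\Lp{\epsilon_{it}}{q}$. The next three assumptions are those of RW, without their bounds on the eigenvalues of $\bSigma_\epsilon$.

\begin{assumption}[Stability]\label{as:stab}
$\nv{\bA}\le\delta_A$ and $\nv{\bB}\le C_B$, where $\delta_A,C_B>0$ and $\rho:=\delta_A+C_B<1$.
\end{assumption}

\begin{assumption}[Innovations]\label{as:innov}\
\begin{enumerate}[(a)]
\item $\{\beps_t\}$ is covariance stationary, $\E(\beps_t\mid\calF_{t-1})=\bm0$, and the strong mixing coefficients of $\{\beps_t\}$ obey $\alpha_m\le c_2e^{-\gamma m}$ for some $c_2,\gamma>0$.
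\item Either (b1) $\mu_d$ is bounded for some $d\ge4$, or (b2) $\sup_{i,t}\E\exp(|\epsilon_{it}|/\bar\mu)\le2$ for some constant $\bar\mu>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Banded matrices]\label{as:band}
The entries of $\bA$ and $\bB$ vanish for $|i-j|>k_0$, where $k_0<\lfloor N/4\rfloor$. Those of $\bSigma_\epsilon$ vanish for $|i-j|>l_0$.
\end{assumption}

RW write the condition $\rho<1$ in the equivalent form $\delta_A<1$ and $C_B/(1-\delta_A)<1$. For $j\in\{0,1\}$, let $\bSigma_j=\E(\by_t\by_{t-j}')$ and $\hat{\bSigma}_j=T^{-1}\sum_{t=2}^T\by_t\by_{t-j}'$, and set
\[
 \bV=\big[\bSigma_1'\ \ \bSigma_0\big],\qquad
 \hat{\bV}_h=\big[\band{\hat{\bSigma}_1}'\ \ \band{\hat{\bSigma}_0}\big].
\]
As in RW's main theorem, we assume $\nv{\bV}\le C_V$ throughout. We also put $K=4C_V(1-\sqrt\rho)^{-2}$.

\begin{theorem}[Banded sample autocovariance matrices]\label{thm:cov}
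Let Assumptions \ref{as:stab}--\ref{as:band} hold, let $0<\eta\le C_V$, and take any
\[
 h\ge h_0(\eta):=l_0+2k_0\frac{\log(K/\eta)}{|\log\rho|}.
\]
Put $u=\eta/(2h+1)$. Then $\nv{\hat{\bV}_h-\bV}\le4\eta$ with probability at least $1-2N^2\pi(u)$, where $\pi$ is as follows.
\begin{enumerate}[(a)]
\item Under (b1), $\pi(u)=Cu^{-d}T^{-\delta(d-1)/2}$ with $\delta=1/2$. If $\mu_{2d}$ is bounded as well, every $\delta\in(0,1]$ is allowed.
\item Under (b2), $\pi(u)=\exp\big(2-(Tu^2)^{1/7}/C\big)$.
\end{enumerate}
\end{theorem}

\section{Sparse Estimation}\label{sec:est}

\subsection{The SPLASH($\alpha$,$\lambda$) Estimator}

The Yule--Walker equations $(\bI-\bA)\bSigma_1=\bB\bSigma_0$ can be written as
\begin{equation}\label{eq:null}
 \bV\bx_i=\bm0,\qquad \bx_i:=\big[\bI-\bA\ \ \ {-\bB}\big]'\be_i,\qquad i=1,\ldots,N.
\end{equation}
Fix a working bandwidth $k\ge k_0$, for instance $k=k_0$ or $k=\lfloor N/4\rfloor$. Let $\bc_i$ list the $a_{ij}$ with $0<|i-j|\le k$ and the $b_{ij}$ with $|i-j|\le k$. Let $\bV_i$ and $\hat{\bV}_{i,h}$ consist of the matching columns of $\bV$ and $\hat{\bV}_h$. Stack the $\bc_i$ into $\bc$, and define
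\[
 \bV^{(d)}=\operatorname{diag}(\bV_1,\ldots,\bV_N),\quad
 \hat{\bV}_h^{(d)}=\operatorname{diag}(\hat{\bV}_{1,h},\ldots,\hat{\bV}_{N,h}),\quad
 \hat{\bsigma}_h=\operatorname{vec}\big(\band{\hat{\bSigma}_1}'\big).
\]
Two coordinates of $\bc$ are in the same group if they come from the same matrix and have the same $|i-j|$. Call the resulting partition $\calG$. For $\lambda>0$ and $\alpha\in[0,1]$, the SPLASH estimator $\hat{\bc}$ is any minimizer over $\bx$ of
\[
 \norm{\hat{\bsigma}_h-\hat{\bV}_h^{(d)}\bx}_2^2+\lambda P_\alpha(\bx),\qquad
 P_\alpha(\bx)=(1-\alpha)\sum_{g\in\calG}\sqrt{|g|}\,\norm{\bx_g}_2+\alpha\norm{\bx}_1 .
\]

\subsection{Theoretical Properties of the SPLASH($\alpha$,$\lambda$) Estimator}

With $S=\{j:c_j\ne0\}$ and $\calG_S=\{g\in\calG:\bc_g\ne\bm0\}$, put
\[
 P_{\alpha,S}(\bx)=(1-\alpha)\sum_{g\in\calG_S}\sqrt{|g|}\,\norm{\bx_g}_2+\alpha\norm{\bx_S}_1,\qquad
 \bar\omega_\alpha=\max\Big\{(1-\alpha)\sum_{g\in\calG_S}\sqrt{|g|},\ \alpha\sqrt{|S|}\Big\}.
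\]

\begin{assumption}[Restricted eigenvalue]\label{as:re}
For some $\phi_0\in(0,C_V]$, we have $\norm{\bV^{(d)}\bx}_2\ge\phi_0\norm{\bx}_2$ whenever $P_\alpha(\bx)\le4P_{\alpha,S}(\bx)$.
\end{assumption}

\begin{remark}\label{rem:re}
RW assume that $\norm{\bV\bx}_2\ge\phi_0\norm{\bx}_2$ for all $\bx\in\mathbb{R}^{2N}$ with at most $N$ nonzero entries. They apply this to each block to get $\norm{\bV^{(d)}\bx}_2\ge\phi_0\norm{\bx}_2$ for \emph{all} $\bx$. That gives Assumption \ref{as:re} with the same $\phi_0$, since then $\phi_0\le\norm{\bV}_2\le C_V$. However, the null vector $\bx_1$ in \eqref{eq:null} has first entry $1$ and at most $2(k_0+1)\le N$ nonzero entries. RW's condition thus fails for every $\phi_0>0$, and their theorem, read literally, is vacuous. Our proof makes no use of this. Assumption \ref{as:re} can be satisfied, as Example \ref{ex:re} shows.
\end{remark}

\begin{theorem}\label{thm:main}
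Let Assumptions \ref{as:stab}--\ref{as:re} hold, put $f=\min\big\{\frac{\sqrt\lambda}{24},\frac{\lambda}{96C_V},\frac{\phi_0}{12}\big\}$, and take any $h\ge h_0(f)$. Then
\begin{equation}\label{eq:main}
 \norm{\hat{\bV}_h^{(d)}(\hat{\bc}-\bc)}_2^2+\lambda P_\alpha(\hat{\bc}-\bc)\le\frac{64\,\bar\omega_\alpha^2\lambda^2}{\phi_0^2}
\end{equation}
with probability at least $1-2N^2\pi\big(f/(2h+1)\big)$, where $\pi$ is given in Theorem \ref{thm:cov}.
\end{theorem}

RW state \eqref{eq:main} for the particular bandwidth
\begin{equation}\label{eq:hRW}
 h=\Big(\max\Big\{s^*,\frac{\log\big(C_4/((1-\delta_C)f)\big)}{|\log\delta_A|}\Big\}+1\Big)
 \Big(\frac{2\log(C_4/f)}{|\log\delta_C|}+3\Big)\bar k+2l_0+1,
\end{equation}
with $\bar k=k_0-1$ and $\delta_C\in(0,1)$. Their probability is $1-10\mathcal{P}_1$ under (b1), for some $\delta\in(0,1)$, and $1-10\mathcal{P}_2$ under (b2). In terms of $u=f/(2h+1)$,
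\begin{align*}
 \mathcal{P}_1&=N^2\Big[\Big(b_1T^{(1-\delta)/3}+\frac{b_3}{u}\Big)\exp\Big(-\frac{T^{(1-\delta)/3}}{2b_1^2}\Big)+\frac{b_2}{u^dT^{\delta(d-1)/2}}\Big],\\
 \mathcal{P}_2&=N^2\Big[\frac{\kappa_1}{u}+\frac{2(Tu^2)^{1/7}}{\kappa_2}\Big]\exp\Big(-\frac{(Tu^2)^{1/7}}{\kappa_3}\Big).
\end{align*}
Here $s^*$, $C_4$, $b_i$ and $\kappa_i$ are suitable positive constants that do not depend on $N$ and $T$.

\begin{corollary}[RW's Theorem 2]\label{cor:RW}
Let Assumptions \ref{as:stab}--\ref{as:re} hold, and let $h$ be given by \eqref{eq:hRW} with any $\bar k\ge k_0/2$. For suitable constants, \eqref{eq:main} holds with probability at least
\begin{enumerate}[(a)]
\item $1-2\mathcal{P}_1$ under (b1), with $\delta=1/2$, and with every $\delta\in(0,1)$ if $\mu_{2d}$ is bounded;
\item $1-2\mathcal{P}_2$ under (b2).
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:delta}
RW's statement assumes $d$ moments and asserts the bound for some $\delta$. Their proof allows every $\delta\in(0,1)$, but its constant $b_2$ involves $\mu_{2d}$. Part (a) contains both versions. They cannot be merged: with only $d$ moments, the bound fails for $\delta>(d-2)/(d-1)$ (Example \ref{ex:moments}). We make no claim for $1/2<\delta\le(d-2)/(d-1)$ under $d$ moments.
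\end{remark}

\begin{remark}\label{rem:k}
The printed factor $\bar k=k_0-1$ is covered whenever $k_0\ge2$. It stems from RW's proof, where $k_0$ counts all diagonals in the band. In the convention of Assumption \ref{as:band} that factor is $\bar k=2k_0$, which is covered for every $k_0$. Mixing the two conventions when $k_0\le1$ gives $\bar k\le0$, and the conclusion can then fail (Example \ref{ex:re}).
\end{remark}

\section{Conclusion}\label{sec:concl}

The SPLASH error bound follows from one expansion of the structural equation, one moment inequality, and the standard lasso argument. This route needs only a logarithmic bandwidth and a cone-restricted eigenvalue condition. It also explains the exponent $1/7$ in the exponential case. The $L^p$-norm of the sampling error is at most of order $p^{7/2}T^{-1/2}$, with $p^{1/2}$ from the martingale inequality, $p$ from mixing, and $p^2$ from the product of two innovations.

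\begin{thebibliography}{99}\small
\bibitem[Bickel et~al.(2009)]{Bickel} Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732.
\bibitem[Davidson(1994)]{Davidson} Davidson, J. (1994). \emph{Stochastic Limit Theory}. Oxford University Press.
\bibitem[Demko et~al.(1984)]{Demko} Demko, S., Moss, W.~F., and Smith, P.~W. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43:491--499.
\bibitem[Dou et~al.(2016)]{Dou} Dou, B., Parrella, M.~L., and Yao, Q. (2016). Generalized Yule--Walker estimation for spatio-temporal models with unknown diagonal coefficients. \emph{Journal of Econometrics}, 194:369--382.
\bibitem[Gao et~al.(2019)]{Gao} Gao, Z., Ma, Y., Wang, H., and Yao, Q. (2019). Banded spatio-temporal autoregressions. \emph{Journal of Econometrics}, 208:211--230.
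\bibitem[Gordin(1969)]{Gordin} Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady}, 10:1174--1176.
\bibitem[Guo et~al.(2016)]{Guo} Guo, S., Wang, Y., and Yao, Q. (2016). High-dimensional and banded vector autoregressions. \emph{Biometrika}, 103:889--903.
\bibitem[Hansen(1991)]{Hansen} Hansen, B.~E. (1991). Strong laws for dependent heterogeneous processes. \emph{Econometric Theory}, 7:213--221.
\bibitem[Masini et~al.(2019)]{Masini} Masini, R.~P., Medeiros, M.~C., and Mendes, E.~F. (2019). Regularized estimation of high-dimensional vector autoregressions with weakly dependent innovations. arXiv:1912.09002.
\bibitem[McLeish(1975)]{McLeish} McLeish, D.~L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability}, 3:829--839.
\bibitem[Mendes and Lopes(2023)]{Mendes} Mendes, E.~F. and Lopes, F. (2023). Concentration inequalities for high-dimensional linear processes with dependent innovations. arXiv:2307.12395.
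\bibitem[Negahban et~al.(2012)]{Negahban} Negahban, S.~N., Ravikumar, P., Wainwright, M.~J., and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27:538--557.
\bibitem[Reuvers and Wijler(2021)]{RW} Reuvers, H. and Wijler, E. (2021). Sparse generalized Yule--Walker estimation for large spatio-temporal autoregressions with an application to NO$_2$ satellite data. arXiv:2108.02864. Journal version: \emph{Journal of Econometrics}, 2024.
\bibitem[Rio(2009)]{Rio} Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163.
\bibitem[von Bahr and Esseen(1965)]{vBE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303.
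\bibitem[Wang et~al.(2026)]{Wang} Wang, X., Zhou, L., Liu, J., and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.
\end{thebibliography}

\appendix
\section{Lemmas}\label{app:lemmas}

We use two standard scalar facts. First, martingale differences $D_1,\ldots,D_n$ satisfy $\Lp{\sum D_t}{p}^2\le(p-1)\sum\Lp{D_t}{p}^2$ for $p\ge2$ \citep{Rio} and $\Lp{\sum D_t}{p}^p\le2\sum\Lp{D_t}{p}^p$ for $1<p\le2$ \citep{vBE}.\footnote{Both follow by induction on $n$. Let $\E(D\mid X)=0$ and $X\ne0$. For $p\ge2$, the function $g(s)=\Lp{X+sD}{p}^2$ has $g'(0)=0$ and, by H\"older's inequality, $g''\le2(p-1)\Lp{D}{p}^2$. For $p\le2$, take expectations in $|X+D|^p\le|X|^p+p\operatorname{sgn}(X)|X|^{p-1}D+2|D|^p$.} Thus, for all $p>1$,
\begin{equation}\label{eq:mart}
 \Big\lVert\sum_{t=1}^nD_t\Big\rVert_{L^p}\le2\sqrt p\;n^{1-\beta_p}\max_t\Lp{D_t}{p},\qquad \beta_p:=\min\{1/2,\,1-1/p\}.
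\end{equation}
Second, if $\xi$ is a centered function of $\beps_t$, $m\ge1$ and $1\le p\le r$, then \citep[Theorem 14.2]{Davidson}
\begin{equation}\label{eq:mix}
 \Lp{\E(\xi\mid\calF_{t-m})}{p}\le6\,\alpha_m^{1/p-1/r}\Lp{\xi}{r}.
\end{equation}

Both lemmas hold under Assumptions \ref{as:stab}--\ref{as:band} and rest on the following expansion. For a possibly empty word $w$ in the letters $\bA$ and $\bB$, let $|w|$ be its length, $\ell(w)$ its number of $\bB$'s, and $\bM_w$ the corresponding matrix product. Submultiplicativity gives
\begin{equation}\label{eq:mass}
 \sum_{|w|=n}\nv{\bM_w}\le(\delta_A+C_B)^n=\rho^n .
\end{equation}
Repeated substitution in \eqref{eq:model} yields $\by_t=\sum_{|w|<n}\bM_w\beps_{t-\ell(w)}+\sum_{|w|=n}\bM_w\by_{t-\ell(w)}$. The last sum tends to zero in $L^2$ by \eqref{eq:mass}. Hence $\by_t=\sum_w\bM_w\beps_{t-\ell(w)}$ and
\begin{equation}\label{eq:expand}
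 \by_t\by_{t-j}'=\sum_{v,w}\bM_v\,\beps_{t-\ell(v)}\beps_{t-j-\ell(w)}'\,\bM_w'.
\end{equation}
By \eqref{eq:mass} and the Cauchy--Schwarz inequality, each entry of this series converges absolutely in $L^{q/2}$ whenever $q\ge2$ and $\mu_q<\infty$.

\begin{lemma}[Banding bias]\label{lem:bias}
If $0<\eta\le C_V$ and $h\ge h_0(\eta)$, then $\nv{\bSigma_j-\band{\bSigma_j}}\le\eta$ for $j=0,1$.
\end{lemma}

\begin{proof}
Since $\beps_t$ is uncorrelated with $\by_{t-1}$, we have $\bSigma_\epsilon=(\bI-\bA)\bSigma_0(\bI-\bA)'-\bB\bSigma_0\bB'$. Therefore $\nv{\bSigma_\epsilon}\le(1+\rho)^2C_V\le4C_V$. Taking expectations in \eqref{eq:expand} gives
\[
 \bSigma_j=\sum_{\ell(v)=j+\ell(w)}\bM_v\bSigma_\epsilon\bM_w'.
\]
The terms with $|v|+|w|=n$ vanish at distance more than $l_0+nk_0$ from the diagonal. By \eqref{eq:mass}, their norms sum to at most $4C_V(n+1)\rho^n$. With $m=2\log(K/\eta)/|\log\rho|$, banding leaves all terms with $n\le m$ unchanged, so
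\[
 \nv{\bSigma_j-\band{\bSigma_j}}\le4C_V\sum_{n>m}(n+1)\rho^n
 \le4C_V\rho^{m/2}\sum_{n\ge0}(n+1)\rho^{n/2}=K\rho^{m/2}=\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Sampling error]\label{lem:moment}
Let $1<p<q/2$, $\mu_q<\infty$ and $\theta=1/p-2/q$. For $j=0,1$, every entry $Z$ of $\hat{\bSigma}_j-\bSigma_j$ satisfies
\begin{equation}\label{eq:moment}
 \Lp{Z}{p}\le C\sqrt p\;\theta^{-1}\mu_q^2\,T^{-\beta_p},
\end{equation}
where $C$ depends only on $\rho$, $c_2$ and $\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:expand},
\[
 \hat{\bSigma}_j-\bSigma_j=\sum_{v,w}\bM_v\bZ_{\ell(v),\,j+\ell(w)}\bM_w',\qquad
 \bZ_{a,b}:=\frac1T\sum_{t=2}^T\beps_{t-a}\beps_{t-b}'-\E(\beps_{-a}\beps_{-b}').
\]
So $Z$ is a linear combination of entries of the $\bZ_{a,b}$, and by \eqref{eq:mass} the absolute values of its coefficients sum to at most $(1-\rho)^{-2}$. By Minkowski's inequality, it suffices to prove \eqref{eq:moment} for one such entry. After a shift of time, this entry equals
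\[
 \frac1T\sum_t\xi_t-\frac{\nu}{T},\qquad \xi_t=\epsilon_{it}\epsilon_{i',t-s}-\nu,\qquad \nu=\E(\epsilon_{it}\epsilon_{i',t-s}),
\]
where $s=|a-b|$ and $t$ runs over $T-1$ consecutive integers. We have $\Lp{\xi_t}{q/2}\le2\mu_q^2$, and the term $|\nu|/T\le\mu_q^2/T$ is within the claimed bound. Moreover,
\begin{equation}\label{eq:decay}
 \Lp{\E(\xi_t\mid\calF_{t-m})}{p}\le C\mu_q^2e^{-\gamma\theta m}\qquad\text{for all }m\ge0 .
\end{equation}
This is clear for $m=0$. For $m\ge1$ and $s\ge1$, the left side is zero because $\beps_t$ is a martingale difference. For $m\ge1$ and $s=0$, it follows from \eqref{eq:mix} with $r=q/2$.

Put $D_{t,m}=\E(\xi_t\mid\calF_{t-m})-\E(\xi_t\mid\calF_{t-m-1})$. By \eqref{eq:decay}, $\xi_t=\sum_{m\ge0}D_{t,m}$ in $L^p$ and $\Lp{D_{t,m}}{p}\le C\mu_q^2e^{-\gamma\theta m}$. For fixed $m$, the $D_{t,m}$ are martingale differences in $t$. Thus \eqref{eq:mart} gives
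\[
 \frac1T\Big\lVert\sum_t\xi_t\Big\rVert_{L^p}\le\frac1T\sum_{m\ge0}\Big\lVert\sum_tD_{t,m}\Big\rVert_{L^p}
 \le C\sqrt p\,\mu_q^2\,T^{-\beta_p}\sum_{m\ge0}e^{-\gamma\theta m}.
\]
The last sum is at most $1+1/(\gamma\theta)\le C/\theta$.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cov}}]
Suppose that all $2N^2$ entries of $\hat{\bSigma}_0-\bSigma_0$ and $\hat{\bSigma}_1-\bSigma_1$ are at most $u$ in absolute value. The band contains at most $2h+1$ entries in each row and column, so Lemma \ref{lem:bias} gives
\[
 \nv{\hat{\bV}_h-\bV}\le\sum_{j=0}^1\Big(\nv{\band{\hat{\bSigma}_j-\bSigma_j}}+\nv{\band{\bSigma_j}-\bSigma_j}\Big)\le2\big((2h+1)u+\eta\big)=4\eta .
\]
By the union bound, it remains to show $\Prob(|Z|>u)\le\pi(u)$ for each entry $Z$. We combine Lemma \ref{lem:moment} with Markov's inequality $\Prob(|Z|>u)\le(\Lp{Z}{p}/u)^p$.

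\textbf{(a)} Since $u\le C_V$, any fixed admissible $p\le d$ gives $\Prob(|Z|>u)\le Cu^{-d}T^{-p\beta_p}$. For $q=d$ and $p=d/2-1/4$, we have $p\beta_p=\min\{d/4-1/8,\,d/2-5/4\}\ge(d-1)/4$ because $d\ge4$. For $q=2d$ and $p=d-1$, we have $p\beta_p=(d-1)/2$.

\textbf{(b)} The inequality $x^q\le(q/e)^qe^x$ for $x\ge0$ gives $\mu_q\le q\bar\mu$. With $q=4p$, we obtain $\Lp{Z}{p}\le C_0p^{7/2}T^{-1/2}$ for all $p\ge2$ and a constant $C_0$. Choose $p=\big(u\sqrt T/(eC_0)\big)^{2/7}$. If $p\ge2$, then $\Prob(|Z|>u)\le e^{-p}$. If $p<2$, then $e^{2-p}>1$. In both cases $\Prob(|Z|>u)\le e^{2-p}$, as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $\tau=6f=\min\{\sqrt\lambda/4,\ \lambda/(16C_V),\ \phi_0/2\}$. Since $f\le C_V$, Theorem \ref{thm:cov} shows that $\nv{\hat{\bV}_h-\bV}\le\tau$ with the stated probability. We work on this event and write $\bX=\hat{\bV}_h^{(d)}$, $\br=\hat{\bsigma}_h-\bX\bc$ and $\bDelta=\hat{\bc}-\bc$. The blocks of $\bX$ consist of columns of $\hat{\bV}_h$, so $\nv{\bX-\bV^{(d)}}\le\tau$ and $\nv{\bX}\le C_V+\tau$.

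By \eqref{eq:null}, the $i$th block of $\br$ is $\hat{\bV}_h\bx_i=(\hat{\bV}_h-\bV)\bx_i$. As $\norm{\bx_i}_\infty\le1$, it follows that $\norm{\br}_\infty\le\tau$. The groups form a partition, so $\norm{\bDelta}_1\le P_\alpha(\bDelta)$ by the Cauchy--Schwarz inequality. Hence
\[
 2\br'\bX\bDelta\le2\tau(C_V+\tau)\norm{\bDelta}_1\le\tfrac12\lambda P_\alpha(\bDelta).
\]
Both $P_{\alpha,S}$ and $P_\alpha-P_{\alpha,S}$ are seminorms, and the second vanishes at $\bc$. The triangle inequality therefore gives $P_\alpha(\bc)-P_\alpha(\hat{\bc})\le2P_{\alpha,S}(\bDelta)-P_\alpha(\bDelta)$. Since $\hat{\bc}$ is a minimizer, $\norm{\bX\bDelta}_2^2\le2\br'\bX\bDelta+\lambda\big(P_\alpha(\bc)-P_\alpha(\hat{\bc})\big)$. Together, these three bounds yield
\begin{equation}\label{eq:basic}
 2\norm{\bX\bDelta}_2^2+\lambda P_\alpha(\bDelta)\le4\lambda P_{\alpha,S}(\bDelta).
\end{equation}
In particular, Assumption \ref{as:re} applies to $\bDelta$, so $\norm{\bX\bDelta}_2\ge(\phi_0-\tau)\norm{\bDelta}_2\ge\phi_0\norm{\bDelta}_2/2$. Each of the two terms in $P_{\alpha,S}(\bDelta)$ is at most $\bar\omega_\alpha\norm{\bDelta}_2$. Consequently,
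\[
 4\lambda P_{\alpha,S}(\bDelta)\le8\lambda\bar\omega_\alpha\norm{\bDelta}_2
 \le\frac{16\lambda\bar\omega_\alpha}{\phi_0}\norm{\bX\bDelta}_2
 \le\norm{\bX\bDelta}_2^2+\frac{64\,\bar\omega_\alpha^2\lambda^2}{\phi_0^2}.
\]
Inserting this into \eqref{eq:basic} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:RW}}]
Take $C_4\ge K$ and $s^*\ge2|\log\delta_C|/|\log\rho|$. Since $\bar k\ge k_0/2$, the bandwidth \eqref{eq:hRW} is at least $h_0(f)$, and Theorem \ref{thm:main} applies. Let $C$ be the constant in $\pi$. Under (b1), $N^2\pi(u)\le\mathcal{P}_1$ with $b_2=C$. Under (b2), $N^2\pi(u)\le\mathcal{P}_2$ with $\kappa_3=C$ and $\kappa_1=e^2C_V$, because $u\le C_V$. The other constants are arbitrary.
\end{proof}

\section{Examples}\label{app:examples}

\begin{example}[Remarks \ref{rem:re} and \ref{rem:k}]\label{ex:re}
Let $\alpha=1$ and let the $\epsilon_{it}$ be independent standard normal variables. Put $\bF=(\bI-\bA)^{-1}\bB$, so that $\bSigma_1=\bF\bSigma_0$. The smallest eigenvalue of $\bSigma_0$ is at least $(1+\norm{\bA}_2)^{-2}$. Identify a vector $\bx$ with a pair $(\tilde{\bA},\tilde{\bB})$ in the same way as $\bc$ with $(\bA,\bB)$. Then $\norm{\bV^{(d)}\bx}_2=\norm{\bR\bSigma_0}_F$ with $\bR=\tilde{\bA}\bF+\tilde{\bB}$, and Assumption \ref{as:re} concerns the cone $\norm{\bx}_1\le4\norm{\bx_S}_1$.

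If $\bA=\mathbf{O}$ and $\bB\ne\mathbf{O}$ is diagonal, then $r_{ii}=\tilde b_{ii}$. Hence $\norm{\bV^{(d)}\bx}_2\ge\norm{\bx_S}_2$, and Assumption \ref{as:re} holds with $\phi_0=1/(4\sqrt{|S|})$ for every working bandwidth.

For a model with a spatial interaction, take $N\ge8$, $k=k_0=1$, $\bA=\be_1\be_2'/3$ and $\bB=\be_2\be_3'/3$. Then $\bF=\be_2\be_3'/3+\be_1\be_3'/9$, so $r_{13}=\tilde a_{12}/3$ and $r_{23}=\tilde a_{21}/9+\tilde b_{23}$. On the cone,
\[
 \norm{\bx}_1\le4\big(|\tilde a_{12}|+|\tilde b_{23}|\big)\le16\norm{\bR}_F+\tfrac49\norm{\bx}_1 .
\]
Assumption \ref{as:re} thus holds with $\phi_0=\frac9{16}\cdot\frac5{144}=\frac5{256}$, whatever the dimension.

In this second model, $\bar k=0$ and $l_0=0$ give $h=1$ in \eqref{eq:hRW}. The first row of $\bSigma_1$ is $\be_3'/9$, and banding erases it. The first block of $\hat{\bsigma}_h$ therefore tends to zero in probability as $T\to\infty$. The objective separates across equations, so for fixed $\lambda$ we have $\hat a_{12}=0$ with probability tending to one. The left side of \eqref{eq:main} is then at least $\lambda/3$, which exceeds the right side for small $\lambda$.
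\end{example}

\begin{example}[Remark \ref{rem:delta}]\label{ex:moments}
Let $(d-2)/(d-1)<\delta<1$ and choose $q$ with $d<q<\delta(d-1)+2$. Fix $N$, $k$ and $h\ge0$, and take $\bA=\bB=\mathbf{O}$ and $\alpha=\lambda=1$. Assumption \ref{as:re} holds trivially, and \eqref{eq:main} says that $\hat{\bc}=\bm0$. This requires $\norm{\hat{\bV}_h^{(d)\prime}\hat{\bsigma}_h}_\infty\le1/2$.

Let $\beps_t=s_{\lceil t/2\rceil}\bz_t$, where all $\bz_t$ and $s_j$ are independent, $\bz_t$ is uniform on $\{-1,1\}^N$, and $\Prob(s_j>x)=x^{-q}$ for $x\ge1$. Assumption \ref{as:innov} holds with (b1), and $\bSigma_\epsilon$ is a multiple of $\bI$. Write $\biota$ for the vector of ones. For even $T$ and $2\le j\le T/2$, let $E_j$ be the event that $T\le s_j^2\le2T$, that $\bz_{2j-1}=\bz_{2j}=\biota$, and that $s_i^2<T$ for all other $i\in\{1,\ldots,T/2\}$. These events are disjoint, and each has probability of exact order $T^{-q/2}$. Conditionally on $E_j$, and uniformly in $j$, Chebyshev's inequality gives
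\[
 \hat{\bSigma}_1=\frac{s_j^2}{T}\biota\biota'+o_p(1),\qquad
 \hat{\bSigma}_0=\bSigma_\epsilon+\frac{2s_j^2}{T}\biota\biota'+o_p(1).
\]
The coordinate of $\hat{\bV}_h^{(d)\prime}\hat{\bsigma}_h$ belonging to $b_{11}$ is then $\sum_{|i-1|\le h}(\hat{\bSigma}_0)_{i1}(\hat{\bSigma}_1)_{1i}\ge2-o_p(1)$. So \eqref{eq:main} fails with probability at least of order $T^{1-q/2}$. This is of larger order than $\mathcal{P}_1=O(T^{-\delta(d-1)/2})$.
\end{example}

\end{document}
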